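# A Short Proof of First-Order Sensitivity for Monotone-Plus Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang and Sun showed that the common value of the defining map on the solution set of a monotone-plus affine variational inequality (AVI) is directionally differentiable along perturbations of the data vectors that preserve solvability. They also showed that a "directional AVI" yields the derivative and that the first-order expansion is locally exact. This paper gives a short proof of their theorem, under the same assumptions, using only the Farkas lemma and the closedness of finitely generated cones. The proof compares difference quotients directly with solutions of the directional AVI and needs no analysis of multiplier sets. As a complement, we show that a linear program identifies the solutions at which the directional AVI is solvable. We also recover the extension to smooth strongly monotone composite maps under Pang and Sun's recession condition.

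## 1 Introduction

Since Robinson's work on strong regularity [10], derivatives of a locally unique solution of a variational inequality (VI) have been computed from auxiliary affine problems; see [4, Chapter 5]. When solutions are not isolated, one differentiates instead a quantity that they all share. For a convex quadratic program, the gradient of the objective is such a quantity [6]. For a monotone-plus AVI with defining map $x\mapsto q+Mx$, it is the vector $w=q+Mx$. The theory of polyhedral multifunctions and piecewise affine maps [11, 12] gives the existence of directional derivatives of $w$, but does not name a problem that computes them. Patriksson and Rockafellar [9] and Lu [5] supplied such problems for aggregated models, notably traffic equilibria. Pang and Sun [8, Theorem 4] did so for every monotone-plus AVI, with both $q$ and the right-hand side of the constraints perturbed. We know of no other proof of their full statement.

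The proof in [8] works with Karush-Kuhn-Tucker (KKT) multipliers. It shows that all solutions have the same multiplier set and describes the feasible set of the directional AVI through linear programming duality. It then forms a second KKT system and bounds one of its multipliers. A rescaled combination of the two systems turns a directional solution into a solution of the perturbed AVI. Two subsequence arguments finish the proof.

The proof below needs none of these steps. It rests on the observation that a solution of a slightly perturbed AVI minimizes two linear functions over the perturbed polyhedron: the one given by the new value of $w$, and the one given by the old value. The second property makes the difference quotient a legitimate test vector for the directional AVI at *any* solution where that problem is solvable. The derivative is then identified by adding two inequalities, as in the usual proof that $w$ is well defined.

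Several ingredients are borrowed. Discarding the polyhedral pieces that miss the nominal data is Robinson's device [11]. A sequential form of it appears in [8], and our proof of part (a) of the theorem is a shortened form of the argument there. The principle that perturbed solutions stay on the face exposed by the nominal cost vector is familiar for a fixed polyhedron, from Mangasarian and Meyer [7], Burke and Moré [2], and the reduction lemma in Dontchev and Rockafellar [3]. Our contribution is to use this principle for the direct comparison just described. None of these earlier results is assumed.

The whole proof consists of Lemma 1 and the argument following Theorem 2. The remaining material gives consequences: Subsection 2.1 treats the choice of a solution, and Section 3 recovers the nonlinear results [8, Theorems 8 and 9].

## 2 Monotone-Plus AVIs

Fix an $n\times n$ matrix $M$, possibly asymmetric, and an $m\times n$ matrix $A$. We write $A_i$ for row $i$ of $A$ and $A_J$ for the submatrix with rows in $J$. For $p=(q,b)\in\mathbb R^{n+m}$, let $K(b)\triangleq\{x:Ax\le b\}$, and let $\mathrm{SOL}(p)$ be the set of $x\in K(b)$ with

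$$(y-x)^T(q+Mx)\ge0,\qquad\forall\,y\in K(b).\tag{1}$$

Put $\mathcal R\triangleq\{p:\mathrm{SOL}(p)\neq\emptyset\}$. We assume that $M$ is positive semidefinite-plus, which is equivalent to the single implication

$$u^TMu\le0\ \Rightarrow\ Mu=0.\tag{2}$$

If $x,y\in\mathrm{SOL}(p)$, then testing each against the other in (1) and adding gives $(x-y)^TM(x-y)\le0$, so $Mx=My$. Hence $w(p)\triangleq q+Mx$, with $x\in\mathrm{SOL}(p)$, defines a function on $\mathcal R$.

Fix $p=(q,b)\in\mathcal R$ and write $\bar w\triangleq w(p)$. For a direction $p'=(q',b')$ and a solution $x\in\mathrm{SOL}(p)$ with active set $\mathcal A(x)\triangleq\{i:A_ix=b_i\}$, define

$$T(x)\triangleq\{u:A_iu\le b_i'\ \ \forall\,i\in\mathcal A(x)\},\qquad D(x)\triangleq\operatorname{argmin}\{u^T\bar w:u\in T(x)\}.$$

The *directional AVI* of [8] asks for $x'\in D(x)$ such that

$$(u-x')^T(q'+Mx')\ge0,\qquad\forall\,u\in D(x).\tag{3}$$

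Its solution set, which may be empty, is denoted $\mathrm{SOL}'(p;p';x)$.

We use two textbook facts [13, Chapter 7]. First, a finitely generated convex cone is closed. Second, by the Farkas lemma, if $x$ minimizes $y^Tc$ over $K(b)$ and $J$ is the active set at $x$, then $c=-A_J^T\lambda$ for some $\lambda\ge0$. (For empty $J$ this reads $c=0$.) The converse is immediate for any index set $J$: if $c=-A_J^T\lambda$ with $\lambda\ge0$, then $(y-x)^Tc\ge0$ whenever $A_Jy\le A_Jx$.

**Lemma 1.** The point $p$ has a neighborhood $U$ with the following property. If $\hat p=(\hat q,\hat b)\in U$, $\hat x\in\mathrm{SOL}(\hat p)$, and $J=\{i:A_i\hat x=\hat b_i\}$, then

(i) the segment joining $p$ and $\hat p$ lies in $\mathcal R$;

(ii) $J\subseteq\mathcal A(x)$ for some $x\in\mathrm{SOL}(p)$;

(iii) $\hat x$ minimizes both $y^T\bar w$ and $y^Tw(\hat p)$ subject to $A_Jy\le\hat b_J$.

**Proof.** For $I\subseteq\{1,\dots,m\}$, consider the finitely generated convex cone

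$$C_I\triangleq\{(-Mx-A_I^T\lambda,\ Ax+s):x\in\mathbb R^n,\ \lambda\ge0,\ s\ge0,\ s_I=0\}.\tag{4}$$

The vector $x$ in (4) solves the AVI with the displayed data, so $C_I\subseteq\mathcal R$. Let $U$ be the complement of the union of those $C_I$ that do not contain $p$. This is an open set containing $p$.

By the Farkas lemma, $\hat p\in C_J$. Since $\hat p\in U$, also $p\in C_J$. Convexity of $C_J$ gives (i), and the representation (4) of $p$ gives (ii). The representations of $p$ and $\hat p$ show that $\bar w$ and $w(\hat p)$ each have the form $-A_J^T\lambda$ with $\lambda\ge0$. As $A_J\hat x=\hat b_J$, this gives (iii). □

We can now prove the main result, which is [8, Theorem 4].

**Theorem 2.** Let $M$ be positive semidefinite-plus, and suppose that $p+\tau p'\in\mathcal R$ for all sufficiently small $\tau\ge0$.

(a) $\mathrm{SOL}'(p;p';x)\ne\emptyset$ for some $x\in\mathrm{SOL}(p)$.

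(b) The limit
$$w'(p;p')\triangleq\lim_{\tau\downarrow0}\frac{w(p+\tau p')-w(p)}{\tau}$$
exists, and it equals $q'+Mx'$ whenever $x\in\mathrm{SOL}(p)$ and $x'\in\mathrm{SOL}'(p;p';x)$.

(c) $w(\hat p)=w(p)+w'(p;\hat p-p)$ for every $\hat p\in\mathcal R$ sufficiently close to $p$.

**Proof.** Take any $\tau>0$ with $\hat p\triangleq p+\tau p'\in U\cap\mathcal R$; all small $\tau>0$ qualify. Choose $\hat x\in\mathrm{SOL}(\hat p)$ and let $J$ be its active set. For any $x\in\mathrm{SOL}(p)$, the quotient $z\triangleq(\hat x-x)/\tau$ satisfies

$$z\in T(x),\qquad w(\hat p)=\bar w+\tau(q'+Mz),\tag{5}$$

the inclusion being a consequence of $A\hat x\le b+\tau b'$. Call $u$ *admissible* if $A_J(x+\tau u)\le\hat b_J$. For such $u$, Lemma 1(iii) with $y=x+\tau u$ gives $(u-z)^T\bar w\ge0$ and $(u-z)^Tw(\hat p)\ge0$. By (5), therefore,

$$(u-z)^T\bar w\ge0,\quad\text{and equality here implies}\quad(u-z)^T(q'+Mz)\ge0.\tag{6}$$

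(a) Choose $x$ as in Lemma 1(ii). Then every $u\in T(x)$ is admissible. The first half of (6) gives $z\in D(x)$, and the second half gives $z\in\mathrm{SOL}'(p;p';x)$.

(b) Take any $x\in\mathrm{SOL}(p)$ and $x'\in\mathrm{SOL}'(p;p';x)$; such a pair exists by (a). For all small $\tau>0$ we have $x+\tau x'\in K(\hat b)$, because $x'\in T(x)$ and the constraints outside $\mathcal A(x)$ are slack at $x$. So (6) applies to $u=x'$. Since $x'$ minimizes $u^T\bar w$ over $T(x)$, which contains $z$, we get $(x'-z)^T\bar w=0$ and $z\in D(x)$. Now (6) and (3) give

$$(x'-z)^T(q'+Mz)\ge0,\qquad(z-x')^T(q'+Mx')\ge0.$$

Adding yields $(z-x')^TM(z-x')\le0$, so $Mz=Mx'$ by (2). By (5), $w(p+\tau p')=\bar w+\tau(q'+Mx')$ for all small $\tau>0$.

(c) Let $\hat p\in U\cap\mathcal R$ and take $p'=\hat p-p$. By Lemma 1(i), this direction satisfies the hypothesis of the theorem. The proof of (a), with $\tau=1$, produces $x\in\mathrm{SOL}(p)$ and $z\in\mathrm{SOL}'(p;p';x)$ with $w(\hat p)=\bar w+q'+Mz$. By (b), $q'+Mz=w'(p;\hat p-p)$. □

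### 2.1 Choosing the nominal solution

Not every solution can serve in Theorem 2(a). For instance, let $M=0$, $q=0$, $K(b)=[0,1]$, and $p'=(1,0)$. Every point of $[0,1]$ solves the AVI, but the directional AVI is solvable only at $x=0$.

In [8, Subsection 2.1], a suitable $x$ is found by parametric pivoting under additional assumptions. The next result describes all suitable $x$ without those assumptions. Optimizing the direction of perturbation over the solution set is a familiar step in parametric linear and quadratic programming; see [1].

**Proposition 3.** Under the assumptions of Theorem 2, a solution $x\in\mathrm{SOL}(p)$ has $\mathrm{SOL}'(p;p';x)\neq\emptyset$ if and only if $x$ is optimal for

$$\text{minimize}\quad y^Tq'\qquad\text{subject to}\quad y\in\mathrm{SOL}(p).\tag{7}$$

**Proof.** Let $x,y\in\mathrm{SOL}(p)$ and $d\triangleq y-x$. Then $Md=0$. Also $d^T\bar w=0$, since $x$ and $y$ both minimize $u^T\bar w$ over $K(b)$. The matrix $M+M^T$ is symmetric positive semidefinite and its quadratic form vanishes at $d$, so $(M+M^T)d=0$ and hence $M^Td=0$.

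*Necessity.* Let $x'\in\mathrm{SOL}'(p;p';x)$ and $g\triangleq q'+Mx'$. Since $A_id\le0$ for $i\in\mathcal A(x)$, we have $x'+d\in D(x)$. Then (3) gives $0\le d^Tg=d^Tq'$. As $y$ was arbitrary, $x$ is optimal for (7).

*Sufficiency.* Let $y$ be optimal for (7). Take $x$ from Theorem 2(a), with $x'$ and $g$ as above. By necessity, $x$ is optimal too, so $d^Tg=0$. Translation along $d$ therefore preserves the triple

$$\Phi(u)\triangleq(u^T\bar w,\ u^Tg,\ Mu).$$

If $u\in T(x)$, then $u-td\in T(y)$ for large $t$. Indeed, for $i\in\mathcal A(y)$, either $A_id>0$, or $A_id=0$ and $i\in\mathcal A(x)$. Symmetrically, $u\in T(y)$ implies $u+td\in T(x)$ for large $t$. Hence $\Phi(T(x))=\Phi(T(y))$.

Choose $y'\in T(y)$ with $\Phi(y')=\Phi(x')$. By the equality of these two images, $y'$ lies in $D(y)$ and minimizes $u^Tg$ there. Since $g=q'+My'$, we conclude that $y'\in\mathrm{SOL}'(p;p';y)$. □

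Once one solution $x^0$ is known, (7) is an explicit linear program, because

$$\mathrm{SOL}(p)=\{y\in K(b):My=Mx^0,\ (y-x^0)^T\bar w=0\}.$$

## 3 Nonlinear Extensions

Replace $q+Mx$ in (1) by $F(x)\triangleq q+EG(E^Tx)$, where $E$ is an $n\times\ell$ matrix, and let $S(p)$ be the solution set of the resulting VI. We make two assumptions, both taken from [8].

(A1) $Ad\le0$ and $E^Td=0$ imply $d=0$.

(A2) $G:\Omega\to\mathbb R^\ell$ is continuously differentiable and strongly monotone, with modulus $\varsigma>0$, on an open convex set $\Omega$ containing the range of $E^T$.

The global Lipschitz continuity of $G$, also assumed there, is not needed.

Let $\mathcal P$ be the convex set $\{b:K(b)\ne\emptyset\}$. We first check that $S(p)\neq\emptyset$ when $b\in\mathcal P$. By (A1) and compactness of the unit sphere, there is $c>0$ with $\|d\|\le c\,(\|E^Td\|+\|\max(Ad,0)\|)$ for all $d$. Fix $x^0\in K(b)$. For $x\in K(b)$ and $d=x-x^0$,

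$$\|d\|\le c\,(\|E^Td\|+\|b-Ax^0\|),\qquad d^TF(x)\ge\varsigma\|E^Td\|^2-\|F(x^0)\|\,\|d\|.$$

Thus $\{x\in K(b):(x-x^0)^TF(x)<0\}$ is bounded. For a continuous map on a closed convex set, this condition guarantees a solution of the VI [4, Proposition 2.2.3]. Adding the inequalities for two solutions shows that $E^Tx$ is constant on $S(p)$. We call this constant $v(p)$.

Fix $p=(q,b)$ with $b\in\mathcal P$ and, following [8], linearize $G$ at $\bar v\triangleq v(p)$:

$$B\triangleq JG(\bar v),\qquad M\triangleq EBE^T,\qquad r(u)\triangleq E(G(u)-Bu),\qquad h\triangleq q+r(\bar v).$$

The Jacobian $B$ is positive definite, so $u^TMu\le0$ implies $E^Tu=0$. In particular, (2) holds. From now on, the notation of Section 2 refers to this $M$ and to the nominal data $(h,b)$. The passage to the nonlinear problem uses the contraction argument of Robinson [10].

**Theorem 4.** Assume (A1) and (A2), and let $b\in\mathcal P$. Then $S(p)=\mathrm{SOL}(h,b)$, and the following statements hold.

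(a) The function $v$ is Lipschitz continuous on a neighborhood of $p$ in $\mathbb R^n\times\mathcal P$.

(b) Let $p'=(q',b')$ satisfy $b+\tau b'\in\mathcal P$ for all small $\tau>0$. Then $y^Tq'$ attains its minimum over $y\in S(p)$, and $\mathrm{SOL}'((h,b);p';x)\ne\emptyset$ at each minimizer $x$. The directional derivative $v'(p;p')$ exists and equals $E^Tx'$ for every $x'$ in any of these sets.

**Proof.** The existence argument above, applied to $u\mapsto Bu$, shows that $\mathcal R=\mathbb R^n\times\mathcal P$. Since $\ker M\subseteq\ker E^T$, we can write $E^T=NM$ for some matrix $N$. Hence

$$V(\hat q,\hat b)\triangleq E^T\mathrm{SOL}(\hat q,\hat b)=N\big(w(\hat q,\hat b)-\hat q\big)$$

is single-valued on $\mathcal R$. At the point displayed in (4), its value is $E^Tx$. So $V$ is additive and positively homogeneous on each $C_I$, and therefore agrees there with a linear map. Every segment in the convex set $\mathcal R=\bigcup_IC_I$ splits into finitely many subsegments, each lying in one $C_I$. Thus $V$ is Lipschitz continuous on $\mathcal R$, with some constant $L>0$.

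By the definition of $r$, we have $x\in S(\hat p)$ if and only if $x\in\mathrm{SOL}(\hat q+r(E^Tx),\hat b)$. Consequently, for $\hat p\in\mathcal R$, the vector $v(\hat p)$ is the unique solution $u\in\Omega$ of

$$u=V(\hat q+r(u),\hat b),\tag{8}$$

and $S(\hat p)=\mathrm{SOL}(\hat q+r(v(\hat p)),\hat b)$. In particular, $S(p)=\mathrm{SOL}(h,b)$.

(a) Since $Jr(\bar v)=0$, the map $r$ has Lipschitz constant $1/(2L)$ on a closed ball in $\Omega$ with center $\bar v$ and some radius $\delta>0$. If $\hat p\in\mathcal R$ and $\|\hat p-p\|\le\delta/(2L)$, the right side of (8) is a contraction of this ball into itself. Hence the ball contains $v(\hat p)$. For two such parameters $p^1$ and $p^2$, equation (8) gives

$$\|v(p^1)-v(p^2)\|\le L\|p^1-p^2\|+\tfrac12\|v(p^1)-v(p^2)\|,$$

which proves (a) with constant $2L$.

(b) The assertions about minimizers follow from Theorem 2(a) and Proposition 3. By part (a) and $Jr(\bar v)=0$, we have $r(v(p+\tau p'))=r(\bar v)+o(\tau)$. Using (8), the Lipschitz continuity of $V$, and Theorem 2(b), we obtain

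$$v(p+\tau p')=V(h+\tau q',b+\tau b')+o(\tau)=\bar v+\tau NMx'+o(\tau).$$

Since $NM=E^T$, the proof is complete. □

Part (a) contains [8, Theorem 8]. Theorem 9 of [8] asserts the formula in (b) at *every* $x\in S(p)$, under two conditions on $p'$. The first is that $\lambda^Tb'$ is bounded below on the set of KKT multipliers. The second is the implication

$$\big[\,E^Td=0,\quad d^Tq\le0,\quad A_\gamma d\le0\,\big]\ \Rightarrow\ d^Tq'\ge0,\tag{9}$$

where $\gamma$ indexes the constraints that are active throughout $S(p)$.

This is a special case of (b). To see it, fix $x\in S(p)$. By the first condition, the linear program of minimizing $\lambda^Tb'$ over the nonempty set of multipliers at $x$ has a finite value. Its dual has feasible set $T(x)$, so there is some $u\in T(x)$. Then $x+\tau u\in K(b+\tau b')$ for small $\tau>0$, as (b) requires. Next, for $y\in S(p)$, the difference $d=y-x$ satisfies $E^Td=0$, $d^Tq=d^T\bar w=0$, and $A_\gamma d=0$. By (9), $x$ minimizes $y^Tq'$ over $S(p)$, so (b) applies at $x$.

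**Closing remarks.** Theorem 2 requires no symmetry of $M$, no boundedness of solutions or multipliers, and no constraint qualification. Property (2) enters its proof twice in the same way, first to define $w$ and then to identify its derivative. We have not revisited the solvability criteria in [8, Theorems 5 and 6], the support vector machine application, or the parametric variant sketched there; none of them is used above.
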